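# A Randomized Multiscale Momentum Method That Keeps the Optimal Rate under Non-Adaptive Relative Gradient Errors of Inverse Polylogarithmic Size

Claude

*Autonomous unpublished manuscript*

**Abstract:** The paper deals with the minimization of a smooth strongly convex function with condition number $\kappa$ when the gradient is replaced by an arbitrary fixed map with relative error at most $\delta$. Published accelerated methods keep the complexity $O(\sqrt\kappa\ln(1/\varepsilon))$ for errors up to the order $\kappa^{-1/4}$. We construct a randomized momentum method with expected complexity $O(\kappa^{1/2+C(\delta\ln\ln\kappa)^{1/3}}\ln(1/\varepsilon))$, provided that $\delta\ln\ln\kappa$ is below an absolute constant. In particular, the optimal order of complexity survives errors of order $1/(\ln^3\kappa\,\ln\ln\kappa)$. By a known lower bound, methods that stay in the span of the oracle answers cannot keep this order when $\delta\ln\kappa\to\infty$. For such methods, the admissible error is therefore determined up to the power of the logarithm. An analogous upper bound is proved without strong convexity. The method uses no function values and works in any dimension. The errors must not depend on its random choices.

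**Keywords:** convex optimization; momentum; inexact gradient; relative error; randomized method

## 1. Introduction

In many applications the gradient comes from an inner iteration, from low-precision arithmetic, or from a compression operator. Its error is then proportional to its size. Following Polyak [1], we model this by an approximate gradient $G$ with

$$|G(x)-\nabla f(x)|\le\delta\,|\nabla f(x)|\quad\text{for all }x. \tag{1}$$

Let $\mathcal F^{1,1}_{l,L}$ be the class of $l$-strongly convex functions with $L$-Lipschitz gradient, and let $\kappa=L/l$. Gradient descent tolerates any fixed $\delta<1$, but needs $O(\kappa\ln(1/\varepsilon))$ steps [1,2]. With exact gradients, momentum reduces this to the optimal $O(\sqrt\kappa\ln(1/\varepsilon))$ [3].

Lessard et al. [4] looked for a compromise between speed and tolerance of relative errors in the family

$$x^{k+1}=x^k-h\nabla f\big(x^k+\beta_2(x^k-x^{k-1})\big)+\beta_1(x^k-x^{k-1}). \tag{2}$$

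Cyrus et al. [5] gave explicit tunings for the same purpose. Krivovichev and Sergeeva [6] studied the role of $\beta_2$. They found that it damps oscillations without improving the rate on quadratics, and they proposed the study of variable parameters and stochastic versions. Exact rates of (2) without errors were obtained by Pasechnyuk-Vilensky and Takáč [7].

The analyses in [8,9] retain acceleration for $\delta$ of order $\kappa^{-1/2}$. Vasin, Tyurin and Gasnikov [10] recently reached the order $\kappa^{-1/4}$. For convex functions, the corresponding complexity $O(\sqrt\Gamma+\delta^2\Gamma)$, with $\Gamma=L|x^0-x^*|^2/\varepsilon$, appears in [11]. In the other direction, Vasin and Gasnikov [12] showed by potential theory that the rate starts to deteriorate at $\delta$ of order $1/\ln\kappa$.

These results leave an exponential gap. Does acceleration require gradients whose accuracy is polynomial in $\kappa$, or only in $\ln\kappa$?

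We show that the second answer is correct when the method may use randomization and $G$ is a fixed map. The method applies damped momentum on every dyadic time scale. On each scale, the averaged gradient is occasionally checked against a single gradient, found by a proximal step from a far extrapolated point. A check is expensive, so it is performed with a small probability and its result receives a correspondingly large weight.

Several ingredients come from earlier work:

- Section 2.2 is an estimate-sequence argument [3], applied to inexact large steps in the spirit of [13].
- Section 2.3 adapts recursive regularization [14,15].
- The replacement of an averaged gradient by a nearby true gradient goes back to Brøndsted and Rockafellar [16].
- Rare corrections with large weights come from multilevel Monte Carlo [17,18], which was applied to proximal points in [19].
- Damping by momenta with different time scales was proposed in [20].

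The new element is an invariant for blocks of steps that survives the doubling of a block with almost no loss in speed or cost.

Section 2 contains the construction and the main theorem. Section 3 gives a short proof of the lower bound and discusses the result. Section 4 concludes.

## 2. Analysis of the Multiscale Method

Let $f$ be a convex function with $L$-Lipschitz gradient on a real Hilbert space, for example $\mathbb R^d$, with inner product $(\cdot,\cdot)$ and norm $|\cdot|$. Let $x^*$ be a minimizer and $f^*=f(x^*)$.

A method can only evaluate a map $G$ that satisfies (1) with a known $\delta>0$. This map is fixed before the method starts. It need not be continuous, unbiased or a gradient. The constants $L$ and, in the strongly convex case, $l$ are known. Put

$$K(\Gamma)=\ln\ln(16\Gamma),\qquad \Gamma\ge1 .$$

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $\Gamma\ge1$ and $\delta K(\Gamma)\le c$, and put*

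$$\mathcal N(\Gamma)=C\,\Gamma^{\frac12+C(\delta K(\Gamma))^{1/3}} .$$

*(a) If $f\in\mathcal F^{1,1}_{l,L}$ and $\Gamma=\kappa$, there is a randomized method whose iterates satisfy*

$$\mathbb E f(x^k)-f^*\le(5/8)^k\,\big(f(x^0)-f^*\big),$$

*and each iteration uses at most $\mathcal N(\kappa)$ evaluations of $G$ in expectation.*

*(b) Without strong convexity, there is a randomized method that uses at most $\mathcal N(\Gamma)$ evaluations in expectation and returns $y$ with*

$$\mathbb E f(y)-f^*\le L|x^0-x^*|^2/\Gamma .$$

**Corollary 1.** *Let $f\in\mathcal F^{1,1}_{l,L}$, $0<\varepsilon\le1/2$, and let $G$ be a fixed map satisfying (1) with*

$$\delta\le\frac{c}{\ln^3(16\kappa)\,\ln\ln(16\kappa)} .$$

*Then the expected error is reduced by the factor $\varepsilon$ with $O(\sqrt\kappa\ln(1/\varepsilon))$ expected evaluations of $G$.*

The corollary follows because $(\delta K(\kappa))^{1/3}\ln\kappa$ is bounded.

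We use the following conventions in the proof. Dividing $f$ and $G$ by $L$, we take $L=1$. Put

$$\Gamma_{\min}=2^{30},\qquad \bar\Gamma=\max(\Gamma,\Gamma_{\min}),\qquad K=K(\bar\Gamma),$$

after which $\Gamma$ is free to denote a variable parameter. We assume that $K\delta$ is below a sufficiently small absolute constant; in particular, $\delta\le1/100$. The letter $C$ denotes absolute constants that may change from line to line.

Every call of a procedure uses new independent random choices, and all random variables take finitely many values. Statements about a procedure hold for each fixed input and are applied conditionally when the input is random. We write $\|X\|=(\mathbb E|X|^2)^{1/2}$.

Let $\operatorname{gap}_\Phi(u)=\Phi(u)-\min\Phi$. If $\Phi$ is $\gamma^{-1}$-strongly convex with $2$-Lipschitz gradient and minimizer $\hat u$, then

$$|u-\hat u|^2\le2\gamma\operatorname{gap}_\Phi(u)\le\gamma^2|\nabla\Phi(u)|^2,\qquad \tfrac14|\nabla\Phi(u)|^2\le\operatorname{gap}_\Phi(u)\le|u-\hat u|^2 . \tag{3}$$

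### 2.1. Blocks

For a vector $t$, called a *tilt*, put $f_t(u)=f(u)-(t,u)$. The tangent of $f_t$ at $y$ is

$$\varphi_y(u)=f_t(y)+(\nabla f_t(y),u-y)\le f_t(u).$$

A *block* is a randomized procedure. Its input is a point $x$, an inertial displacement $w$ and a tilt $t$. Its output is a new point $x^+$, a gradient estimate $r$ and a point $y$, called the *witness*. The witness is always defined, but will rarely be computed. Put

$$p=\nabla f(y)-t,\quad P=G(y)-t,\quad e=P-p,\quad v=x^+-x-w,\quad Q=|r|^2+|r-P|^2 .$$

By (1), $|e|\le\frac{\delta}{1-\delta}|G(y)|$. Hence

$$|e|^2\le3\delta^2(|P|^2+|t|^2),\qquad |P|^2\le2Q. \tag{4}$$

For $A\ge1$, define the slack

$$S_A=\Big(1-\frac1A\Big)f_t(x)+\frac1A\,\varphi_y(x+Aw)-f_t(x^+). \tag{5}$$

It is nondecreasing in $A$, because

$$S_A=f_t(x)+(p,w)-f_t(x^+)-\frac{f_t(x)-\varphi_y(x)}A .$$

**Definition 1.** *A block has type $(h,m,\alpha)$ if, for every input,*

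$$\mathbb E r=\mathbb E P,\qquad \mathbb E S_m\ge h\,\mathbb EQ+\frac{\mathbb E|v|^2}{64mh}-\alpha h\delta^2|t|^2 . \tag{6}$$

The number $h$ acts as a step size. Our aim is to build blocks with large $h$ that cost about $\sqrt h$ evaluations. The starting block $B_0$ is one gradient step from the extrapolated point:

$$y=x+w,\qquad r=G(y)-t,\qquad x^+=y-r .$$

**Lemma 1.** *The block $B_0$ has type $(1/4,m,24)$ for every $m\ge1$.*

**Proof of Lemma 1.** Here $r=P=-v$. By smoothness and (4),

$$S_m\ge S_1=f_t(y)-f_t(x^+)\ge\tfrac12|r|^2-(e,r)\ge\tfrac38|r|^2-2|e|^2\ge\tfrac5{16}|r|^2-6\delta^2|t|^2 .$$

This implies (6). □

### 2.2. Runs of Blocks

Let $B$ have type $(h,m,\alpha)$. Let $\Gamma\ge1$ and an integer $n$ satisfy

$$n\ge\max(\alpha,2^{15}m),\qquad n\delta^2\le\tfrac16,\qquad \Gamma\le n^2h\le4\Gamma . \tag{7}$$

The procedure $\operatorname{Run}(x_0,t,\Gamma)$ is an accelerated two-step method with $B$ in place of the gradient step. Put $N=11n$, $A_k=n+k$ and $z_1=x_0$. For $k=1,\dots,N$, compute

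$$(x_k,r_k,y_k)=B\Big(x_{k-1},\frac{z_k-x_{k-1}}{A_k},t\Big),\qquad z_{k+1}=x_0+\frac{n(z_k-x_0)-\Gamma r_k}{n+1},$$

and return $x_N$. The witnesses $y_k$ enter only the analysis.

**Lemma 2.** *Let (7) hold, and let $\Phi(u)=f_t(u)+|u-x_0|^2/(2\Gamma)$. Then*

$$\mathbb E\operatorname{gap}_\Phi(x_N)\le\tfrac14\operatorname{gap}_\Phi(x_0)+46\,\Gamma\delta^2|t|^2 . \tag{8}$$

**Proof of Lemma 2.** (1) Translate so that $x_0=0$. Let $\psi=|\cdot|^2/(2\Gamma)$, let $u$ minimize $\Phi$, and let $S^{(k)}$ be the slack $S_m$ of the $k$th call. Since $A_k\ge m$, formula (5) and convexity give

$$A_kf_t(x_k)\le A_{k-1}f_t(x_{k-1})+f_t(u)+(p_k,z_k-u)-A_kS^{(k)} .$$

Also, $A_kx_k=A_{k-1}x_{k-1}+z_k+A_kv_k$. Thus $A_Nx_N=\sum z_k+n\bar v$, where $\bar v=n^{-1}\sum A_kv_k$. Since $\psi$ is convex and $\psi(z_1)=0$,

$$A_N\psi(x_N)\le\sum_{k=1}^N\psi(z_{k+1})+n\psi(\bar v).$$

Adding these inequalities, we obtain

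$$A_N\operatorname{gap}_\Phi(x_N)\le n\operatorname{gap}_\Phi(0)+\sum_{k}\big[(p_k,z_k-u)+\psi(z_{k+1})-\psi(u)\big]+n\psi(\bar v)-\sum_kA_kS^{(k)} . \tag{9}$$

The Cauchy–Schwarz inequality, the bound $\sum A_k\le132n^2$ and (7) yield

$$n\psi(\bar v)\le\frac{66n}{\Gamma}\sum_kA_k|v_k|^2\le\frac{264}{nh}\sum_kA_k|v_k|^2\le\sum_k\frac{A_k|v_k|^2}{64mh}. \tag{10}$$

(2) The point $z_{k+1}$ minimizes $(r_k,\cdot)+\psi+\frac n{2\Gamma}|\cdot-z_k|^2$. This function is $\frac{n+1}\Gamma$-strongly convex, so

$$(r_k,z_k-u)+\psi(z_{k+1})-\psi(u)\le\frac n{2\Gamma}|z_k-u|^2-\frac{n+1}{2\Gamma}|z_{k+1}-u|^2+\frac\Gamma{2n}|r_k|^2 .$$

The point $z_k$ is determined before the $k$th call. The first condition in (6) therefore gives

$$\mathbb E(p_k-r_k,z_k-u)=-\mathbb E(e_k,z_k-u)\le\frac1{2\Gamma}\mathbb E|z_k-u|^2+\frac\Gamma2\mathbb E|e_k|^2 .$$

By (4) and (7),

$$\frac\Gamma{2n}|r_k|^2+\frac\Gamma2|e_k|^2\le nhQ_k+\frac32\Gamma\delta^2|t|^2 .$$

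The squared distances telescope, and $|u|^2\le2\Gamma\operatorname{gap}_\Phi(0)$. Hence the expectation of the first sum in (9) is at most

$$(n+1)\operatorname{gap}_\Phi(0)+\sum_kA_kh\,\mathbb EQ_k+\tfrac32N\Gamma\delta^2|t|^2 .$$

(3) Substitute this bound, (10) and (6) into (9), and divide by $A_N=12n$. The terms with $Q_k$ and $v_k$ cancel, leaving

$$\mathbb E\operatorname{gap}_\Phi(x_N)\le\frac{2n+1}{12n}\operatorname{gap}_\Phi(0)+\Big(N\alpha h+\frac32\Gamma\Big)\delta^2|t|^2 .$$

Finally, $N\alpha h\le11n^2h\le44\Gamma$. □

The constant in (8) does not depend on $\alpha$. This is what allows the recursion in Section 2.4 to close.

### 2.3. Proximal Points with Small Gradient Residual

For a center $z$ and a tilt $s$, put

$$\Psi_\gamma(u)=f_s(u)+\frac{|u-z|^2}{2\gamma}.$$

**Lemma 3.** *Let $\Gamma_{\min}\le\Gamma\le\bar\Gamma$. Suppose that a run satisfying (8) is available for every parameter in $[\Gamma_{\min},\Gamma]$. Then there is a procedure $\operatorname{Prox}(z,s,\Gamma)$, composed of such runs, whose output $y$ satisfies*

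$$\|\nabla\Psi_\Gamma(y)\|\le\frac R{20\Gamma}+CK\delta|s|,\qquad R=|z-\arg\min\Psi_\Gamma| . \tag{11}$$

*The square roots of the parameters of its runs add up to at most $C\sqrt\Gamma$.*

**Proof of Lemma 3.** (1) *Reduction of the gap.* Let $i_0$ be the largest integer with $2^{-i_0}\Gamma\ge\Gamma_{\min}$. Let $\gamma$ take the values $2^{-i_0}\Gamma,\dots,\Gamma/2$, followed by $k_0$ copies of $\Gamma$, where $k_0$ is an absolute constant chosen below. Starting from $y=z$, perform for each value

$$y\leftarrow\operatorname{Run}\big(y,\ s-(y-z)/\gamma,\ \gamma\big).$$

The function $\Phi$ of this run is $\Psi_\gamma$ up to a constant.

The distance from $z$ to the minimizer of $\Psi_\gamma$ is nondecreasing in $\gamma$, so it is at most $R$. By (3), the squared norm of the tilt is at most $3(|s|^2+R^2/\gamma^2+2\operatorname{gap}_{\Psi_\gamma}(y)/\gamma)$. Thus (8) gives

$$\mathbb E\operatorname{gap}_{\Psi_\gamma}(y^{\rm new})\le\tfrac13\,\mathbb E\operatorname{gap}_{\Psi_\gamma}(y)+138\,\delta^2\big(\gamma|s|^2+R^2/\gamma\big).$$

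Initially the gap is at most $R^2$. When the parameter is doubled, $\operatorname{gap}_{\Psi_{2\gamma}}\le\operatorname{gap}_{\Psi_\gamma}+R^2/(4\gamma)$. By induction, before the first run with parameter $\gamma$,

$$\mathbb E\operatorname{gap}_{\Psi_\gamma}(y)\le2\Gamma_{\min}R^2/\gamma+207\,\delta^2\gamma|s|^2 .$$

After the last $k_0$ runs we obtain a point $y_0$ with

$$a_0:=\big(\mathbb E\operatorname{gap}_{\Psi_\Gamma}(y_0)/\Gamma\big)^{1/2}\le\eta\frac R\Gamma+15\delta|s|,\qquad \eta^2=2\Gamma_{\min}3^{-k_0}+207\delta^2 . \tag{12}$$

(2) *Passage to small scales.* Define

$$\gamma_0=\Gamma,\qquad \gamma_{i+1}=\max\Big(\Gamma_{\min},\ \tfrac12\gamma_i\sqrt{\gamma_i/\Gamma}\Big),$$

and let $I$ be the first index with $\gamma_I=\Gamma_{\min}$. For $i<I$ we have $\log_2(\Gamma/\gamma_i)=2((3/2)^i-1)$. Hence $I\le CK$.

Put $t_0=s-(y_0-z)/\Gamma$. At stage $i<I$, let $M_i=\lceil3\gamma_i/\gamma_{i+1}\rceil$ and $u_0=y_i$, and compute

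$$\tau_k=t_i-\frac{u_k-y_i}{\gamma_i},\qquad u_{k+1}=\operatorname{Run}(u_k,\tau_k,\gamma_{i+1}),\qquad 0\le k<M_i .$$

Choose $k$ uniformly in this range and put $(y_{i+1},t_{i+1})=(u_k,\tau_k)$. The output of the procedure is $y_I$.

Let

$$\Phi_i=f_{t_i}+\frac{|\cdot-y_i|^2}{2\gamma_i},\qquad a_i^2=\frac{\mathbb E\operatorname{gap}_{\Phi_i}(y_i)}{\gamma_i}.$$

Since $\Phi_0$ is $\Psi_\Gamma$ up to a constant, this agrees with (12). Let $\sigma$ be the largest of $\|t_0\|$ and the numbers $\|\tau_k\|$ over all stages.

Up to a constant, the run from $u_k$ works on the function

$$\Phi_i+\tfrac12(\gamma_{i+1}^{-1}-\gamma_i^{-1})|\cdot-u_k|^2 .$$

This function majorizes $\Phi_i$ and coincides with it at $u_k$. If index $k$ is chosen, it becomes $\Phi_{i+1}$ up to a constant. Let $g_k$ be its gap at $u_k$. By (8),

$$\mathbb E\operatorname{gap}_{\Phi_i}(u_{k+1})\le\mathbb E\operatorname{gap}_{\Phi_i}(u_k)-\tfrac34\mathbb Eg_k+46\gamma_{i+1}\delta^2\sigma^2 .$$

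Summing and using $3\gamma_i\le M_i\gamma_{i+1}\le4\gamma_i$, we get

$$a_{i+1}^2\le\tfrac49a_i^2+62\delta^2\sigma^2,\qquad \mathbb E\operatorname{gap}_{\Phi_i}(u_k)\le\gamma_i(a_i^2+184\delta^2\sigma^2).$$

Together with (3), this gives

$$a_{i+1}\le\tfrac23a_i+8\delta\sigma,\qquad \|\tau_k-t_i\|=\frac{\|u_k-y_i\|}{\gamma_i}\le d_i:=3a_i+20\delta\sigma .$$

In particular, $\|t_{i+1}-t_i\|\le d_i$ and $\|y_{i+1}-y_i\|\le\Gamma d_i$, and

$$a_I+\sum_{i<I}d_i\le C(a_0+K\delta\sigma). \tag{13}$$

(3) *The residual.* We have $\sigma\le\|t_0\|+\sum d_i$ and $\|t_0\|\le|s|+R/\Gamma+\sqrt2a_0$. Since $K\delta$ is small, (13) implies $\sigma\le C(|s|+R/\Gamma+a_0)$. Next,

$$\nabla\Psi_\Gamma(y_I)=\nabla\Phi_I(y_I)+(t_I-t_0)+(y_I-y_0)/\Gamma .$$

By (3), (13) and (12),

$$\|\nabla\Psi_\Gamma(y_I)\|\le2\sqrt{\Gamma_{\min}}\,a_I+2\sum_{i<I}d_i\le C(\eta+K\delta)\frac R\Gamma+CK\delta|s| .$$

Here $C$ does not depend on $k_0$. For $k_0$ large and $K\delta$ small, this is (11).

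(4) *The parameters.* In part (1), their square roots form a geometric progression followed by $k_0$ equal terms. In part (2),

$$\sum_{i<I}M_i\sqrt{\gamma_{i+1}}\le4\sum_{i<I}\frac{\gamma_i}{\sqrt{\gamma_{i+1}}}\le4\sqrt2\sum_{i<I}(\gamma_i\Gamma)^{1/4}\le C\sqrt\Gamma,$$

because $\gamma_i\le2^{-i}\Gamma$ for $i<I$. □

### 2.4. Doubling with Random Checks

Let $C_*\ge1$ be an absolute constant, to be fixed in Lemma 4. Take an integer $m$ such that

$$m\ge32,\qquad \alpha\delta^2\le\frac1m,\qquad\text{where }\ \alpha=\lceil C_*K^2\rceil m^5 . \tag{14}$$

Put $h_j=\frac14(4-16/m)^j$, and let $J$ be the smallest $j\ge0$ with $\alpha^2h_j\ge\bar\Gamma$.

Suppose that blocks $B_0,\dots,B_j$ of types $(h_i,m,\alpha)$ have been constructed. Then runs are available for all $\gamma\in[\Gamma_{\min},\alpha^2h_j]$ by the following rule.

- If $\gamma\le\alpha^2/4$, use $B_0$ with its type $(1/4,1,24)$, and take $n=\lceil2\sqrt\gamma\rceil\le\alpha$.
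- Otherwise, take $n=\alpha$ and use $B_i$, where $i$ is the smallest index with $\alpha^2h_i\ge\gamma$.

Conditions (7) hold in both cases.

For $j<J$, put

$$\mu=2(1-3/m)h_j,\qquad \Gamma_j=24(m+1)m^5h_j .$$

Then $\Gamma_{\min}\le\Gamma_j\le\alpha^2h_j<\bar\Gamma$. So Lemma 3 applies with parameter $\Gamma_j$, and its runs use only $B_0,\dots,B_j$. The block $B_{j+1}(x,w,t)$ is defined by

$$\begin{aligned}
z&=x+\tfrac{m+1}2\,w,\\
(x_1,r_1,y_1)&=B_j\Big(x,\ \frac{z-x}m,\ t\Big),\\
(x_2,r_2,y_2)&=B_j\Big(x_1,\ \frac{z-x_1}{m+1}-\mu r_1,\ t\Big),\\
s&=\tfrac12\big(G(y_1)+G(y_2)\big),\qquad y=\operatorname{Prox}(z,s,\Gamma_j),\qquad \Delta=G(y)-s,\\
x^+&=x_2,\qquad r=\tfrac12(r_1+r_2)+\chi\,m^5\Delta .
\end{aligned} \tag{15}$$

Here $\chi$ is an independent random variable, equal to $1$ with probability $m^{-5}$ and to $0$ otherwise. The event $\chi=1$ is a *check*. If $\chi=0$, the outputs $x^+$ and $r$ do not require the fourth line of (15).

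**Lemma 4.** *If $C_*$ is sufficiently large and (14) holds, then $B_j$ has type $(h_j,m,\alpha)$ for $0\le j\le J$.*

**Proof of Lemma 4.** Lemma 1 covers $j=0$. For the step from $j$ to $j+1$, write

$$h=h_j,\qquad h'=h_{j+1}\in[3.5h,4h],\qquad \theta=\frac m{m+1}.$$

Indices $1,2$ refer to the two calls of $B_j$, and a bar denotes the average over them. Put $\xi_i=r_i-P_i$ and

$$W=\mathbb E(Q_1+Q_2),\qquad V=\mathbb E\big(|\bar r|^2+|\bar\xi|^2\big),\qquad H=\delta^2(W+|t|^2).$$

By (4) and the identity $s=t+\bar P$,

$$\|e_i\|^2\le6H,\qquad \delta\|s\|\le C\sqrt H . \tag{16}$$

(1) *Addition of the slacks.* Let $S^{(1)},S^{(2)}$ be the slacks $S_m$ of the two calls. Formula (5) with $A=m$ and with $A=m+1$ gives

$$\begin{aligned}
mf_t(x_1)&=(m-1)f_t(x)+\varphi_{y_1}(z)-mS^{(1)},\\
(m+1)f_t(x_2)&\le mf_t(x_1)+\varphi_{y_2}(z)-(m+1)\mu(p_2,r_1)-(m+1)S^{(2)} .
\end{aligned}$$

Add these relations and divide by $m+1$. For the new block, $S_m\ge S_{(m+1)/2}$. With $\bar\varphi=(\varphi_{y_1}+\varphi_{y_2})/2$, we obtain

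$$S_m\ge\theta S^{(1)}+S^{(2)}+\mu(p_2,r_1)+\frac2{m+1}\big(\varphi_y(z)-\bar\varphi(z)\big). \tag{17}$$

(2) *The momentum term.* Conditionally on the first call, $\xi_2$ has mean zero. Hence

$$W+2\mathbb E(r_1,r_2)=4V,\qquad \mathbb E(p_2,r_1)=\mathbb E(r_2,r_1)-\mathbb E(e_2,r_1).$$

Since $\theta\ge1-1/m$,

$$\theta hW+\mu\mathbb E(r_1,r_2)\ge\frac{2hW}m+4\Big(1-\frac3m\Big)hV .$$

By (16), $\mu\mathbb E(e_2,r_1)\le hW/(2m)+12mhH$. The induction hypothesis now shows that the first three terms on the right of (17) have total expectation at least

$$4\Big(1-\frac3m\Big)hV+\frac{3hW}{2m}+\theta\,\frac{\mathbb E(|v_1|^2+|v_2|^2)}{64mh}-12mhH-2\alpha h\delta^2|t|^2 . \tag{18}$$

(3) *The gain from the new witness.* Let $g=\nabla\Psi_{\Gamma_j}(y)$. Then

$$z-y=\Gamma_j(\Delta-e-g),\qquad p-\bar p=\Delta-e+\bar e .$$

Put $\zeta=2|e|+|\bar e|+|g|$. Since $\varphi_y(y)\ge\bar\varphi(y)$,

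$$\varphi_y(z)-\bar\varphi(z)\ge(p-\bar p,z-y)\ge\Gamma_j\big(|\Delta|^2-|\Delta|\zeta-\tfrac14\zeta^2\big)\ge\Gamma_j\big(\tfrac12|\Delta|^2-\tfrac34\zeta^2\big).$$

By (3), the distance $R$ in Lemma 3 satisfies $R/\Gamma_j\le|\Delta|+|e|+2|g|$. Apply (11) conditionally on the two calls, and then use Minkowski's inequality. This gives

$$\|g\|\le\tfrac1{18}(\|\Delta\|+\|e\|)+CK\delta\|s\| .$$

Moreover, $|e|\le2\delta(|s|+|\Delta|)$ by (1). Together with (16), these bounds yield

$$\|\zeta\|\le\tfrac14\|\Delta\|+CK\sqrt H .$$

As $2\Gamma_j/(m+1)=48m^5h$, the last term of (17) has expectation at least

$$12m^5h\|\Delta\|^2-CK^2m^5hH . \tag{19}$$

(4) *The price of randomization.* Since $P=\bar P+\Delta$,

$$r-P=\bar\xi+(\chi m^5-1)\Delta .$$

The factor $\chi m^5-1$ is independent of $\bar r,\bar\xi,\Delta$. It has mean zero and variance $m^5-1$. Thus $\mathbb Er=\mathbb EP$, and

$$\mathbb EQ=\mathbb E|\bar r+\Delta|^2+\mathbb E|\bar\xi|^2+2(m^5-1)\|\Delta\|^2\le\Big(1+\frac1m\Big)V+3m^5\|\Delta\|^2 .$$

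Multiplication by $h'=4(1-4/m)h$ gives

$$h'\mathbb EQ\le4\Big(1-\frac3m\Big)hV+12m^5h\|\Delta\|^2 . \tag{20}$$

So the gain in (19) pays for the variance of the check.

(5) *The displacement.* Direct substitution in (15) gives $v=\theta v_1+v_2-\mu r_1$. Since $\mu\le2h$ and $3h/h'\le\theta$,

$$\frac{\mathbb E|v|^2}{64mh'}\le\theta\,\frac{\mathbb E(|v_1|^2+|v_2|^2)}{64mh}+\frac{hW}{16m}. \tag{21}$$

(6) Combining (17)–(21), we find

$$\mathbb ES_m-h'\mathbb EQ-\frac{\mathbb E|v|^2}{64mh'}\ge\frac{hW}m-C_1K^2m^5h\delta^2(W+|t|^2)-2\alpha h\delta^2|t|^2 .$$

The absolute constant $C_1$ does not depend on $C_*$, because the constants in (8) and (11) do not. Choose $C_*\ge C_1$. By (14), the right side is then at least

$$-3\alpha h\delta^2|t|^2\ge-\alpha h'\delta^2|t|^2 .$$

This is (6) for $B_{j+1}$. □

### 2.5. Cost and Convergence Rate

A run needs only the outputs $(x^+,r)$ of its blocks. To compute them for $B_{j+1}$, first draw $\chi$.

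- If $\chi=0$, compute only $(x_i,r_i)$ for the two calls of $B_j$.
- If $\chi=1$, compute all of (15), including the witnesses of the two calls.

Because $G$ is a fixed map, omitting unused evaluations changes none of the remaining values. Lemmas 2–4 therefore apply to this implementation.

Let $T_j$ be the expected number of evaluations needed for the outputs $(x^+,r)$ of $B_j$. Let $U_j$ be the corresponding number for $(x^+,r,y,G(y))$. Neither depends on the input.

**Lemma 5.** *There is an absolute constant $C_2$ such that, with $b=2+C_2/m$,*

$$T_j\le b^j,\qquad U_j\le m^4b^j,\qquad 0\le j\le J .$$

*A run with parameter $\gamma\in[\Gamma_{\min},\alpha^2h_j]$ uses at most $22\,b^j\sqrt{\gamma/h_j}$ evaluations in expectation.*

**Proof of Lemma 5.** We have $T_0=U_0=1$. Suppose that the first two bounds hold up to index $j$.

A run uses $11n$ calls of some $B_i$ with $i\le j$, and $n\le2\sqrt{\gamma/h_i}$ by (7). Since $b^i/\sqrt{h_i}$ is nondecreasing, the bound for a run follows.

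By Lemma 3, the call of Prox in (15) costs at most $Cb^j\sqrt{\Gamma_j/h_j}\le Cm^3b^j$. Therefore, for a sufficiently large $C_2\ge3$,

$$U_{j+1}\le2U_j+C_2m^3b^j\le m^4b^{j+1},$$

$$T_{j+1}\le2T_j+m^{-5}U_{j+1}\le2b^j+\frac{b^{j+1}}m\le b^{j+1}. \qquad\square$$

**Proof of Theorem 1.** (1) Here $\Gamma$ again denotes the parameter of the theorem. Note that $K\le CK(\Gamma)$. Choose the largest integer $m$ with $\lceil C_*K^2\rceil m^6\delta^2\le1$. If $c$ is small enough, then (14) holds and

$$\frac1m\le C(\delta K(\Gamma))^{1/3}.$$

If $J\ge1$, then $\bar\Gamma>\alpha^2h_{J-1}\ge3.5^J$. So $J\le\ln\bar\Gamma$ in all cases, and

$$\frac{b^J}{\sqrt{h_J}}\le2\Big(1+\frac Cm\Big)^J\le2\bar\Gamma^{C/m}.$$

By Lemmas 3 and 5, both Run and Prox with parameter $\bar\Gamma$ have expected cost at most $C\bar\Gamma^{1/2+C/m}$. This is at most $\mathcal N(\Gamma)$ once the constant in the theorem is large enough.

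(2) For part (a), put

$$x^{k+1}=\operatorname{Run}(x^k,0,\bar\Gamma).$$

Let $\Phi=f+|\cdot-x^k|^2/(2\bar\Gamma)$. Since $l\ge1/\bar\Gamma$, evaluation at $(x^k+x^*)/2$ gives $\min\Phi\le(f(x^k)+f^*)/2$. The tilt is zero, so (8) has no additive term. Conditionally on $x^k$,

$$\mathbb Ef(x^{k+1})\le\mathbb E\Phi(x^{k+1})\le\tfrac14f(x^k)+\tfrac34\min\Phi\le f^*+\tfrac58\big(f(x^k)-f^*\big).$$

(3) For part (b), put $y=\operatorname{Prox}(x^0,0,\bar\Gamma)$ and $R_0=|x^0-x^*|$. Then $R\le R_0$ and $\min\Psi_{\bar\Gamma}\le f^*+R_0^2/(2\bar\Gamma)$. By (3) and (11),

$$\mathbb Ef(y)-f^*\le\frac{R_0^2}{2\bar\Gamma}+\frac{\bar\Gamma}2\|\nabla\Psi_{\bar\Gamma}(y)\|^2\le\frac{R_0^2}\Gamma .\qquad\square$$

**Remark 1.** The assumption that $G$ is fixed is used when unused witnesses are omitted. An oracle that watches the queries could recognize a check and change its behavior, and Theorem 1 does not cover such an oracle. Deterministic methods need no such restriction. A random map $G$ that is independent of the method's choices and always satisfies (1) is covered by conditioning.

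## 3. Lower Bound and Discussion

### 3.1. Quadratic Function with a Linear Error

A *span method* keeps all its queries and its output in $x^0$ plus the linear span of the previous answers. It may be randomized. Method (2) started at rest and the methods of Section 2 are span methods.

The following statement is a version of the lower bound of Vasin and Gasnikov [12] and is not claimed as new. We include a proof to show that it applies in the setting of Theorem 1.

**Theorem 2.** *Let $0<l<L$ and $0<\delta<1$, and put*

$$\nu=\frac{\pi}{2(\pi-\arctan\delta)}\ge\frac12+\frac\delta8,\qquad \rho=\frac{1-\kappa^{-\nu}}{1+\kappa^{-\nu}} .$$

*There are a quadratic $f\in\mathcal F^{1,1}_{l,L}$ on a Hilbert space, a fixed linear map $G$ satisfying (1), and a point $x^0\ne x^*$ with the following property. The output $x$ of every span method with at most $N$ expected evaluations satisfies*

$$\mathbb Ef(x)-f^*\ge\kappa^{-1}\rho^{2N}\big(f(x^0)-f^*\big).$$

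**Proof of Theorem 2.** (1) Consider the closed lens

$$D=\Big\{\lambda\in\mathbb C:\ \Big|\arg\frac{\lambda-l}{L-\lambda}\Big|\le\arctan\delta\Big\}\cup\{l,L\}.$$

Its points satisfy $l\le\operatorname{Re}\lambda\le L$ and $|\operatorname{Im}\lambda|\le\delta\operatorname{Re}\lambda$. The function

$$F(\lambda)=\frac{1-u(\lambda)}{1+u(\lambda)},\qquad u(\lambda)=\Big(\frac{\lambda-l}{\lambda-L}\Big)^\nu,$$

maps the exterior of $D$ conformally onto the unit disc, with $F(\infty)=0$ and $F(0)=\rho$.

Let $\omega$ be the harmonic measure of this exterior at $0$. If $q$ is a polynomial of degree at most $k$ with $q(0)=1$, then $qF^k$ is holomorphic in the exterior, including $\infty$, and continuous up to the boundary. Therefore

$$\rho^k=\Big|\int qF^k\,d\omega\Big|\le\Big(\int|q|^2d\omega\Big)^{1/2}. \tag{22}$$

(2) On $L^2(\omega;\mathbb C)$, regarded as a real Hilbert space, take

$$f(x)=\frac12\int\operatorname{Re}\lambda\,|x(\lambda)|^2d\omega,\qquad G(x)(\lambda)=\lambda x(\lambda),\qquad x^0\equiv1 .$$

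Then $f\in\mathcal F^{1,1}_{l,L}$, $x^*=0$, and (1) holds. After $k$ evaluations, the output of a span method is a polynomial $q$ as above.

By (22), its error is at least $l\rho^{2k}/2$, whereas $f(x^0)\le L/2$. Jensen's inequality in $k$ completes the proof. □

Letting $\varepsilon\to0$, we see that no span method has complexity $O(\sqrt\kappa\ln(1/\varepsilon))$ when $\delta\ln\kappa\to\infty$.

### 3.2. Role of the Momentum Parameters

The comments in this subsection are heuristic and are not used in the proofs.

In [6], method (2) on a quadratic with curvature $a$ is modeled by

$$\ddot x+(\gamma_1+a\gamma_2)\dot x+ax=0,\qquad \gamma_1=\frac{1-\beta_1}{\sqrt h},\quad \gamma_2=\sqrt h\,\beta_2 .$$

The smallest damping ratio over $a>0$ is $\sqrt{(1-\beta_1)\beta_2}$. For accelerated tunings it is of order $\kappa^{-1/4}$. A relative error can turn the force by an angle of about $\delta$, which cancels a damping ratio of that order. This explains why $\kappa^{-1/4}$ is a natural limit for two constant momentum parameters.

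Construction (15) takes $\mu$ slightly below $2h_j$. It thus provides damping of order $1/m$ on every time scale, while still multiplying the effective step by almost four for two calls.

Damping leaves a second difficulty on non-quadratic functions. Successive gradients may be nearly orthogonal while their errors point in one direction, so averaging increases the relative error. The witness restores the relative error to $\delta$, because it represents the average by a single gradient. It is found from the extrapolated point $x+\frac{m+1}2w$, which plays the part of a large second momentum parameter.

The constants in Theorem 1 are large and have not been optimized. No claim about practical performance is made.

## 4. Conclusions

For a fixed approximate gradient with relative error $\delta$, the following results were established:

1. If $\delta\ln\ln(16\kappa)$ is below an absolute constant, functions from $\mathcal F^{1,1}_{l,L}$ can be minimized with $O(\kappa^{1/2+C(\delta\ln\ln(16\kappa))^{1/3}}\ln(1/\varepsilon))$ expected evaluations. An analogous bound holds without strong convexity.
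2. The optimal order $\sqrt\kappa\ln(1/\varepsilon)$ is attained in expectation for errors of order $1/(\ln^3\kappa\,\ln\ln\kappa)$, in place of $\kappa^{-1/4}$.
3. For randomized span methods, the largest error compatible with this complexity lies between the orders $1/(\ln^3\kappa\,\ln\ln\kappa)$ and $1/\ln\kappa$.

Three questions are not answered here:

1. Can the factor $\ln\ln\kappa$ be removed? It comes only from the number of stages in Lemma 3. Because of it, Theorem 1 does not cover the limit $\kappa\to\infty$ with $\delta$ fixed.
2. What is the exact power of $\ln\kappa$ in the admissible error?
3. Can the checks be replaced or concealed when the oracle adapts to the history of queries?

## References

1. Polyak, B. *Introduction to Optimization*; Optimization Software Inc.: New York, NY, USA, 1987.
2. de Klerk, E.; Glineur, F.; Taylor, A.B. On the worst-case complexity of the gradient method with exact line search for smooth strongly convex functions. *Optim. Lett.* **2017**, *11*, 1185–1199.
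3. Nesterov, Y. *Introductory Lectures on Convex Optimization: A Basic Course*; Kluwer: Boston, MA, USA, 2004.
4. Lessard, L.; Recht, B.; Packard, A. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.* **2016**, *26*, 57–95.
5. Cyrus, S.; Hu, B.; Van Scoy, B.; Lessard, L. A robust accelerated optimization algorithm for strongly convex functions. In Proceedings of the American Control Conference, 2018.
6. Krivovichev, G.V.; Sergeeva, V.Y. Analysis of a two-step gradient method with two momentum parameters for strongly convex unconstrained optimization. *Algorithms* **2024**, *17*, 126.
7. Pasechnyuk-Vilensky, D.; Takáč, M. Exact (non-)accelerations of heavy-ball discretizations. *arXiv* **2026**, arXiv:2611.13584.
8. Gannot, O. A frequency-domain analysis of inexact gradient methods. *Math. Program.* **2022**, *194*, 975–1016.
9. Kornilov, N.; et al. Intermediate gradient methods with relative inexactness. *arXiv* **2023**, arXiv:2310.00506.
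10. Vasin, A.; Tyurin, A.; Gasnikov, A. Adaptive first-order methods with composite gradient error. *arXiv* **2026**, arXiv:2610.24863.
11. Tyurin, A.; Pham, Q.; Khrulkov, V.; Oseledets, I. LongTails: Automated research in optimization. *arXiv* **2026**, arXiv:2611.13872.
12. Vasin, A.; Gasnikov, A. Applying potential theory to lower bounds for gradient methods with a relative error oracle. *arXiv* **2026**, arXiv:2611.38643.
13. Monteiro, R.D.C.; Svaiter, B.F. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM J. Optim.* **2013**, *23*, 1092–1125.
14. Allen-Zhu, Z. How to make the gradients small stochastically: Even faster convex and nonconvex SGD. In Proceedings of NeurIPS, 2018.
15. Lan, G.; Ouyang, Y.; Zhang, Z. Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization. *arXiv* **2023**, arXiv:2310.12139.
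16. Brøndsted, A.; Rockafellar, R.T. On the subdifferentiability of convex functions. *Proc. Am. Math. Soc.* **1965**, *16*, 605–611.
17. Giles, M.B. Multilevel Monte Carlo path simulation. *Oper. Res.* **2008**, *56*, 607–617.
18. Rhee, C.-H.; Glynn, P.W. Unbiased estimation with square root convergence for SDE models. *Oper. Res.* **2015**, *63*, 1026–1043.
19. Asi, H.; Carmon, Y.; Jambulapati, A.; Jin, Y.; Sidford, A. Stochastic bias-reduced gradient methods. In Proceedings of NeurIPS, 2021.
20. Lucas, J.; Sun, S.; Zemel, R.; Grosse, R. Aggregated momentum: Stability through passive damping. *arXiv* **2018**, arXiv:1804.00325.
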